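# Switching Curves for the Selection of Service Type in a Closed Queue with Any Number of Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server shared by $N$ customers offers a fast service, followed by a short activity period, and a slow service, followed by a long one. All durations are exponential, and a manager maximizes the mean number of active customers. Hassin and Wang (2025) solved the case $N=2$, where two switching curves separate three optimal strategies. We show that for every $N\ge2$ two curves bound the regions in which a single service type is optimal. We obtain the curve for the slow service in closed form, and explicit upper and lower bounds on the other. The three strategies suffice for all parameter values only when $N=2$.

We then let $N$ grow, fixing the larger service efficiency and the ratio of the activity rates. One of the three strategies is optimal outside a band of width $O(N^{-2})$ around equal efficiency. Inside the band, each fixed threshold $j\ge2$ is optimal for some parameters, and for other parameters no threshold strategy is optimal. Finally, the worst relative loss of the best of the three strategies, over all parameters, is asymptotic to $\sqrt{2/(\pi N)}$.

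## 1. Introduction

A longer visit to a service facility often buys a longer time away from it. A vehicle that charges longer drives farther, and a thoroughly repaired machine works longer than a patched one. A single user should choose the service with the greatest *efficiency*, the mean activity time obtained per unit of mean service time. With several users, the choice also affects when the facility stands idle, and the less efficient service can be useful.

Hassin and Wang (2025), henceforth HW, study this trade-off with two service types and $N$ customers. Their Theorem 1 treats $N=2$. The optimal strategy is to serve always slowly, always fast, or slowly exactly when nobody is waiting, and two curves in the parameter space separate these cases. Their Theorem 2 says that the more efficient service is optimal in the limit $N\to\infty$. For finite $N\ge3$ they give numerical results, and their Conjecture 1 proposes that the same three strategies describe large systems.

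This paper extends the two curves to every $N$, and determines which parts of the conjecture hold.

### 1.1 Literature review

The model and its dynamic programming formulation come from HW, who also review the applications and the strategic version. We know of no other solution of their centralized problem for $N\ge3$.

Crabill (1974) controls the repair rate in a maintenance system where speed has a monetary cost. Koole and Vrijenhoek (1996) and Iravani and Kolfal (2005) study priority rules in finite-source queues whose customer classes are given. In our model the manager chooses a customer's class anew at each service. Speed is traded against returns to service in the open systems of de Véricourt and Zhou (2005) and Chan et al. (2014).

With one service type, the active customers form an Erlang loss system. Its marginal values are ratios of Erlang loss probabilities (see Ott and Krishnan 1992). Our Lemma 3 carries out that calculation for an added customer of either type. The strategy behind Theorem 3 guards against idleness with a logarithmic threshold, an idea familiar from heavy-traffic control (Bell and Williams 2001). Atar et al. (2006) showed, in a different model, that control can eliminate queues of square-root order at critical load.

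### 1.2 Our contribution

Theorem 1 holds for every $N\ge2$. It gives a closed-form necessary and sufficient condition for the slow service alone to be optimal. The difficulty is that a profitable deviation could pass through states that this strategy never visits. We rule this out by proving that the matrix of second differences of its relative value function is negative semidefinite. The theorem also locates the second curve between two explicit bounds, and shows that the three strategies do not suffice for any $N\ge3$. As a corollary, the limit in HW's Theorem 2 becomes exact optimality beyond an explicit finite $N$ whenever the efficiencies differ.

Theorem 2 concerns large $N$, with the larger efficiency and the ratio of the activity rates fixed. It gives the asymptotic position of both curves and a sequence of new optimal strategies between them. Theorem 3 finds the asymptotic worst-case loss from using only the three strategies.

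Section 2 sets up the model, Section 3 treats exact optimality, and Section 4 treats approximation. Section 5 lists what remains open. The longer proofs are in the appendices.

## 2. The model

There are $N\ge2$ customers and one server. A service of type $k\in\{h,l\}$ is completed at rate $\mu_k$. The customer is then active for an exponential time with rate $\lambda_k$, after which she rejoins the queue. Type $h$ is fast and type $l$ is slow: $\mu_h>\mu_l>0$ and $\lambda_h>\lambda_l>0$. Put

$$r_k=\mu_k/\lambda_k,\qquad \rho=\lambda_h/\lambda_l>1 .$$

Thus $r_k$ is the efficiency of type $k$. Up to the unit of time, the model is determined by $N,\rho,r_l,r_h$, subject to $r_l<\rho r_h$.

The state $x=(x_h,x_l)$ counts the active customers of each type. Let $e_h,e_l$ be the unit vectors, and write

$$|x|=x_h+x_l,\qquad i=N-|x|,\qquad \Lambda(x)=\lambda_hx_h+\lambda_lx_l .$$

Here $i$ is the number of inactive customers. A strategy specifies the probability $a(x)$ of using the fast service in each state with $i\ge1$. The type may change whenever the state does.

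State $0$ is reachable from every state, so each strategy has a unique stationary distribution $p^a$. Let $S(a)$ be the stationary mean of $|x|$, and let $S^*=\max_aS(a)<N$. Balancing the flows of each type gives HW's identity

$$S(a)=r_h\,\mathbb P(\text{fast service in progress})+r_l\,\mathbb P(\text{slow service in progress}).\tag{1}$$

For $0\le j\le N$, the *threshold strategy* $T_j$ serves slowly if and only if $i\le j$. The three strategies of HW are $T_0$ (always fast), $T_1$, and $T_N$ (always slow).

## 3. System optimization

### 3.1 Dynamic programming

Define

$$\Delta_kF(x)=F(x+e_k)-F(x),\qquad LF(x)=\sum_k\lambda_kx_k\,[F(x-e_k)-F(x)].$$

A direct calculation gives $\Delta_kL=(L-\lambda_k)\Delta_k$.

The average-reward optimality equation of a finite unichain model has a solution (Puterman 1994, Section 8.4, after uniformization). Hence there is a function $V$ with

$$S^*=|x|+LV(x)+M(x).\tag{2}$$

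Here $u_k=\mu_k\Delta_kV$, $M=\max(u_h,u_l)$ for $|x|<N$, and $M=0$ for $|x|=N$. Let $\varphi=u_h-u_l$ be the advantage of the fast service.

A generator applied to any function has stationary mean zero. Averaging (2) therefore gives

$$S^*-S(a)=\sum_{|x|<N}p^a(x)\big[M(x)-a(x)u_h(x)-(1-a(x))u_l(x)\big].\tag{3}$$

So a strategy is optimal if and only if, in its recurrent states, it serves fast when $\varphi>0$ and slowly when $\varphi<0$. The same averaging gives a *verification principle*: if some function, substituted for $V$, makes the right side of (2) at most $s$ everywhere, then $S^*\le s$.

The *relative value function* of a strategy $a$ solves (2) with $S(a)$ in place of $S^*$ and the action of $a$ in place of the maximum. It is unique up to a constant.

Let $d_k=1/\lambda_k-\Delta_kV$. This is the activity time lost elsewhere when an active customer of type $k$ is added. Applying $\Delta_k$ to (2), and rearranging (2), we obtain

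$$(\lambda_k-L)d_k(x)=M(x)-M(x+e_k)\qquad(|x|<N),\tag{4}$$

$$\sum_k\lambda_kx_k\,d_k(x-e_k)=S^*-M(x)\qquad(|x|\le N).\tag{5}$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *For $|x|<N$ we have $0<d_h(x)\le d_l(x)\le S^*/(N\lambda_l)$. For $|x|=N-1$ we also have $d_h(x)\ge S^*/(N\lambda_h)$.*

Since $u_k=r_k(1-\lambda_kd_k)$, it follows that $0<u_l\le M<\max(r_h,r_l)$ for $|x|<N$. In particular, $S^*=M(0)<\max(r_h,r_l)$. Because $M\ge0$, averaging (2) also shows that a strategy that idles deliberately cannot exceed $S^*$.

**Lemma 2.** *Let $r_h\ge r_l$ and $|x|\le N-2$. If $\varphi(x)\le0$, and $\varphi(x)\le\varphi(x-e_k)$ whenever $x_k>0$, then $\varphi(x+e_l)<\varphi(x)$.*

Intuitively, a slow service that is not the more efficient one serves to avoid idleness, and this motive strengthens as the queue shortens.

### 3.2 A single service type

For $\theta,r>0$, define

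$$P_n(\theta)=\sum_{m=0}^n\binom nm\frac{\theta(\theta+1)\cdots(\theta+m-1)}{r^m},\qquad 
R_n(\theta;r)=\frac{P_{N-1}(2)\,P_n(\theta)}{P_{N-1}(\theta+1)\,P_N(1)} .$$

We omit $r$ when it is clear. The $P_n$ are Charlier polynomials evaluated at $-\theta$, and $1/P_N(1)$ is Erlang's loss probability. If only a service of efficiency $r$ is used, the number of active customers is truncated Poisson, with mean

$$s(r)=r\big(1-1/P_N(1)\big)=N R_{N-1}(1;r).\tag{6}$$

The second equality follows from $P_N(1)=1+(N/r)P_{N-1}(1)$.

The following lemmas are proved in Appendix B.

**Lemma 3.** *Let $U$ be the relative value function of always using type $k$. For $j\in\{h,l\}$ and $0\le n<N$,*

$$\mu_j\Delta_jU(ne_k)=r_j\big(1-R_n(\lambda_j/\lambda_k;\,r_k)\big).$$

**Lemma 4.** *Let $U$ be the relative value function of $T_N$. Then $\Delta_lU>\max(0,\Delta_hU)$. For $|x|\le N-2$, the matrix $\big(\Delta_j\Delta_kU(x)\big)_{j,k\in\{h,l\}}$ is negative semidefinite.*

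Lemma 4 will imply that, under $T_N$, the fast service is most attractive in a state where all active customers were served slowly. Lemma 3 covers exactly these states.

### 3.3 General $N$

The main result is proved in Appendix C.

**Theorem 1.** *Fix $N\ge2$ and $\rho>1$.*

*(i) Strategy $T_N$ is optimal if and only if $r_h\le f_N(r_l)$, where*

$$f_N(r)=\frac r{\kappa_N(r)},\qquad \kappa_N(r)=\max_{0\le n<N}\frac{1-R_n(\rho;r)}{1-R_n(1;r)}\in(1,\rho).\tag{7}$$

*Suppose the maximum for $r=r_l$ is attained at a single index $n^*$. Then, for $r_h$ slightly above $f_N(r_l)$, it is optimal to serve fast in state $n^*e_l$ and slowly elsewhere.*

*(ii) There is a function $g_N$ such that $T_0$ is optimal if and only if $r_l\le g_N(r_h)$. With $\sigma=s(r)/N$,*

$$\frac{r(1-\sigma)}{1-\sigma/\rho}\le g_N(r)\le\frac{r(1-\sigma)}{1-R_{N-1}(1/\rho;r)}<r .\tag{8}$$

*(iii) If $r_h\le r_l$, then $\varphi\le0$ in all states with $i=1$. If $r_h\ge r_l$, then $\varphi(0)>0$, and $\varphi\ge0$ in all states with $i=j\ge1$ implies $\varphi>0$ in all states with $i>j$.*

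*(iv) If $N=2$, one of $T_0,T_1,T_N$ is always optimal. If $N\ge3$ and $r_h=r_l$ is sufficiently small, none of them is optimal.*

For $N=2$, the theorem recovers the three regions of HW. The maximum in (7) is at $n=0$, and

$$f_2(r)=\frac{2r(r+1)(r+\rho+1)}{\rho(r^2+2r+2)+r^2+4r+2},$$

which is their curve $f$ in our coordinates.

For $N=3$, take their example $\mu_l=1$, $\lambda_l=0.5$, $\lambda_h=3.95$. The ratios in (7) are approximately $1.229$, $1.247$ and $0.453$. So the fast service first becomes useful at $\mu_h\approx6.336$, in the state with one active customer. This agrees with the non-threshold strategy that they found numerically at $\mu_h=6.38$. On the other hand, part (iv) shows that their remark that $T_1$ is optimal for $N=3$ at equal efficiency does not hold for all parameters.

**Corollary 1.** *Let $r_h\ne r_l$ and $r=\max(r_h,r_l)$. Always using the more efficient service is optimal whenever $N\ge r^2/|r_h-r_l|$.*

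*Proof.* We have $R_n(\rho)>0$ and $R_n(1)\le R_{N-1}(1)=\sigma\le r/N$. By (7) and (8), both $f_N(r)$ and $g_N(r)$ are at least $r(1-\sigma)\ge r-r^2/N$. ∎

**Remark.** HW describe the region of $T_0$ by an inequality $\lambda_h<g(\mu_h)$. This form fails for large $N$, which is why (ii) varies $r_l$ instead. Fix $\lambda_l,\mu_l$ with $r_l=N/5$. By Corollary 1, $T_0$ is optimal when $r_h=N/2$. Now decrease $\lambda_h$ until $r_h=0.9N$. As $\mu_h\to\infty$ we have $\rho\to\infty$, and identity (12) below gives

$$R_{N-1}(1/\rho;r_h)\to r_h\big(1/P_{N-1}(1)-1/P_N(1)\big).$$

This limit is exponentially small in $N$, and $\sigma\to0.9$ as $N\to\infty$. Thus, for large $N$ and then large $\mu_h$, the upper bound in (8) is below $N/10$, and $T_0$ is no longer optimal.

### 3.4 Large $N$

Fix $r>0$ and $\rho>1$, and put

$$\alpha=\rho^{-1/(\rho-1)},\qquad \varepsilon_j^-=(\rho-1)\,r\Big(\frac r{\rho N}\Big)^j,\qquad \varepsilon_j^+=(\rho-1)\,r\Big(\frac rN\Big)^j .$$

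The next theorem is proved in Appendix D.

**Theorem 2.** *As $N\to\infty$,*

$$\log\big(r-f_N(r)\big)\sim-(1-\alpha)N\log N,\qquad r-g_N(r)\sim\frac{(\rho-1)r^2}{\rho N},$$

*and the maximizers in (7) satisfy $n^*/N\to\alpha$.*

*Moreover, fix an integer $j\ge1$ and $\eta\in(0,1)$. For $N\ge N_0(r,\rho,j,\eta)$, the following hold when $r_h=r$, $r_l=r-\varepsilon$ and $0\le\varepsilon<r$.*

*(a) If $\varepsilon\ge(1+\eta)\varepsilon_2^+$, then $T_0$ or $T_1$ is optimal.*

*(b) If $\varepsilon\le(1-\eta)\varepsilon_j^-$, then none of $T_0,\dots,T_{j-1},T_N$ is optimal.*

*(c) If $(1+\eta)\varepsilon_{j+1}^+\le\varepsilon\le(1-\eta)\varepsilon_j^-$, then $T_j$ is optimal, and no other threshold strategy is.*

*(d) If $j\ge2$ and $(1+\eta)\varepsilon_j^-\le\varepsilon\le(1-\eta)\varepsilon_j^+$, then no threshold strategy is optimal.*

We can now compare these results with the exact-optimality assertions in HW's Conjecture 1.

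- The conjecture says that $T_N$ is optimal for large $N$ if the slow service is more efficient. This is true for fixed parameters, by Corollary 1. By Theorem 1(i), no single $N$ works for all parameters.
- It says that $T_0$ is optimal when the advantage of the fast service exceeds a bound. By Theorem 1(ii), this holds for every $N$, with the bound $r_h-g_N(r_h)$.
- It says that $T_1$ is optimal below that bound. In the setting of Theorem 2, this is true down to $(1+\eta)\varepsilon_2^+$. It is false below $(1-\eta)\varepsilon_2^-$, and in particular at equal efficiency.

## 4. Approximation by three strategies

HW also conjecture that the best of $T_0,T_1,T_N$ is nearly optimal. Define its worst relative loss by

$$\ell_N=\sup_{\rho,\,r_l,\,r_h}\Big(1-\frac{\max\{S(T_0),S(T_1),S(T_N)\}}{S^*}\Big).$$

Let $B_N=(N^N/N!)\big/\sum_{n=0}^NN^n/n!$. Stirling's formula and the central limit theorem give $B_N\sim\sqrt{2/(\pi N)}$. The following result is proved in Appendix E.

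**Theorem 3.**

*(i) Fix $\rho>1$ and let $r_h=r_l=N$. Under each of $T_0,T_1,T_N$, the mean number of inactive customers is at least $NB_N/\rho$. In contrast, as $N\to\infty$,*

$$N-S^*\sim\frac{\log N}{\log\rho}.$$

*(ii) For all parameters, always using a service of maximal efficiency achieves at least $(1-B_N)S^*$. Moreover, $\ell_N\sim\sqrt{2/(\pi N)}$.*

The approximation is therefore good in relative terms, although including $T_1$ does not improve its worst case to first order. In the setting of (i), the three strategies keep a queue of order at least $\sqrt N$, while order $\log N$ is attainable.

## 5. Concluding remarks

The two switching curves of the two-customer system persist for every $N$, but for $N\ge3$ no single strategy is optimal throughout the region between them.

We have not described that region completely. In particular, we do not identify the optimal strategy at equal efficiency for general $N$. We also have no closed form for $g_N$ in general. It is the indifference curve of $T_0$ and $T_1$ when $N=2$, and when $N$ is large relative to fixed $r_h$ and $\rho$. In other cases we have only the bounds (8). A natural open question is whether, for $r_h\ge r_l$, the slow service always remains optimal when an active customer is added.

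## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $w=d_l-d_h$. The definitions and (4) give

$$d_l(z+e_h)-d_h(z+e_l)=w(z)\qquad(|z|\le N-2),\tag{9}$$

$$(\lambda_h-L)w(x)=(\lambda_h-\lambda_l)d_l(x)+M(x+e_h)-M(x+e_l)\qquad(|x|<N).\tag{10}$$

Let $|x|\le N-2$. For each type $j$,

$$u_j(x)-u_j(x+e_k)=\mu_j\Delta_jd_k(x),\qquad u_j(x+e_h)-u_j(x+e_l)=\mu_j\Delta_jw(x).$$

Hence $M(x)-M(x+e_k)$ lies between the two numbers $\mu_j\Delta_jd_k(x)$. Likewise, $M(x+e_h)-M(x+e_l)$ lies between the two numbers $\mu_j\Delta_jw(x)$. For $|x|=N-1$ this last difference is zero.

Note that $LF\le0$ at a maximum of $F$, and $LF\ge0$ at a minimum. Evaluating (10) at the extrema of $w$ therefore yields

$$(\lambda_h-\lambda_l)\min d_l\le\lambda_hw\le(\lambda_h-\lambda_l)\max d_l .\tag{11}$$

Let $d_l$ attain its maximum $\bar d$ at $y$. If $|y|\le N-2$, then (4) gives $\bar d\le0$. If $|y|=N-1$, then (5) at $y+e_l$, together with (9) and (11), gives

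$$S^*=\lambda_l(y_l+1)\bar d+\lambda_hy_h\big(\bar d-w(y-e_h)\big)\ge N\lambda_l\bar d .$$

In both cases $d_l\le S^*/(N\lambda_l)<1/\lambda_l$. Thus $M\ge u_l>0$ for $|x|<N$.

Among the minimizers of $d_k$, choose $x$ with $|x|$ largest. The right side of (4) is positive there. Indeed, it equals $M(x)$ if $|x|=N-1$, and otherwise both $\Delta_jd_k(x)$ are positive. Hence $d_k>0$, and (11) gives $w\ge0$.

Finally, let $|y|=N-1$. By (5) at $y+e_h$ and the bound on $d_l$,

$$S^*\le\lambda_h(N-y_l)d_h(y)+y_lS^*/N .$$

This gives $d_h(y)\ge S^*/(N\lambda_h)$. ∎

*Proof of Lemma 2.* Equation (4) is equivalent to $(\lambda_k-L)u_k=\mu_k(1+\Delta_kM)$. Subtract the equation for $l$ from the one for $h$. Use $\mu_h\Delta_hu_l=\mu_l\Delta_lu_h$ and $M=u_l+\varphi^+=u_h+\varphi^-$, where $\varphi^\pm=\max(\pm\varphi,0)$. Since $\varphi(x)\le0$, the result is

$$\mu_l\Delta_l\varphi^-(x)=\big[\mu_h-\mu_l-(\lambda_h-\lambda_l)M(x)\big]-\lambda_h\varphi(x)+L\varphi(x)+\mu_h\varphi^+(x+e_h).$$

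The bracket is positive, because $\mu_h-\mu_l\ge(\lambda_h-\lambda_l)r_h$ and $M<r_h$. The other terms are nonnegative by assumption. Hence $\varphi^-(x+e_l)>\varphi^-(x)=-\varphi(x)$. ∎

## Appendix B. Proofs of Lemmas 3 and 4

We have $P_n(\theta)=\mathbb E(1+G/r)^n$, where $G$ is gamma distributed with shape $\theta$ and scale $1$. Evaluate $\mathbb E[G(1+G/r)^n]$ directly, by shifting the shape parameter, and by integrating by parts. This gives

$$r\big(P_{n+1}(\theta)-P_n(\theta)\big)=\theta P_n(\theta+1)=\theta P_n(\theta)+n\big(P_n(\theta)-P_{n-1}(\theta)\big).\tag{12}$$

Thus $rP_{n+1}/P_n=r+\theta+n-nP_{n-1}/P_n$. By induction, $P_{n+1}/P_n$ is strictly increasing in $\theta$. Identity (12) also gives

$$\frac{P_n(\theta)}{P_n(\theta+1)}=1-\frac nr\,\frac{P_{n-1}(\theta+1)}{P_n(\theta+1)} .$$

Consequently, for $N\ge2$, **$R_{N-1}(\theta)$ is strictly increasing in $\theta$**.

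For the strategy that always uses type $k$, put $m(x)=\mu_k\Delta_kU(x)$ if $|x|<N$, and $m(x)=0$ otherwise. Applying $\Delta_j$ to the equation for $U$ gives

$$(\lambda_j-L)\Delta_jU=1+\Delta_jm=\begin{cases}1+\mu_k\Delta_k\Delta_jU,&|x|\le N-2,\\ 1-m,&|x|=N-1.\end{cases}\tag{13}$$

*Proof of Lemma 3.* Let $r=r_k$, $\theta=\lambda_j/\lambda_k$ and $q_j(n)=1-\lambda_j\Delta_jU(ne_k)$. By (13),

$$\theta q_j(n)+n\big(q_j(n)-q_j(n-1)\big)=\begin{cases}r\big(q_j(n+1)-q_j(n)\big),&n\le N-2,\\ \theta\, m((N-1)e_k),&n=N-1.\end{cases}$$

By (12), the first line forces $q_j(n)=q_j(0)P_n(\theta)$. The second line then reads

$$q_j(0)P_{N-1}(\theta+1)=m((N-1)e_k).$$

The right side does not depend on $j$, so it equals $q_k(0)P_{N-1}(2)$. The equation for $U$ at state $0$ gives $q_k(0)=1-s(r)/r=1/P_N(1)$. Hence $q_j(n)=R_n(\theta;r)$. ∎

*Proof of Lemma 4.* Here the service type in (13) is $l$. Evaluating (13) at a minimum of $\Delta_lU$ shows that $\Delta_lU>0$, so $m\ge0$. The difference $D=\Delta_lU-\Delta_hU$ satisfies

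$$(\lambda_h-L)D=(\lambda_h-\lambda_l)\Delta_lU+\mathbf 1_{\{|x|\le N-2\}}\mu_l\Delta_lD .$$

Evaluating this at a minimum of $D$ gives $D>0$.

For $|x|\le N-2$ and any types $j,k$, let $H_{jk}(x)=-\Delta_j\Delta_kU(x)$. Differencing (13) once more gives

$$(\lambda_j+\lambda_k-L)H_{jk}=-\Delta_j\Delta_km .$$

For $|x|<N-2$, the right side is $\mu_l\Delta_lH_{jk}$. For $|x|=N-2$, it is

$$m(x+e_j)+m(x+e_k)-m(x)=m(x)-\mu_lH_{jl}(x)-\mu_lH_{lk}(x).$$

Let $\chi$ be the indicator of $|x|=N-2$, and let $\mathbf e=(1,1)^{\top}$. Define

$$A(x)=\begin{pmatrix}\lambda_h&0\\ \chi(x)\mu_l&\lambda_l+\chi(x)\mu_l\end{pmatrix},\qquad Q=L+(1-\chi)\mu_l\Delta_l .$$

Then $Q$ generates a Markov chain $X_t$ on $\{|x|\le N-2\}$, and the equations for $H$ become

$$A^{\top}H+HA-QH=\chi\,m\,\mathbf e\mathbf e^{\top}.\tag{14}$$

Start the chain at $x$. For any $v(0)\in\mathbb R^2$, let $v'(t)=-A(X_t)v(t)$. On every path, $v_h(t)=v_h(0)e^{-\lambda_ht}$ and

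$$|v_l(t)|\le e^{-\lambda_lt}\Big(|v_l(0)|+\frac{\mu_l|v_h(0)|}{\lambda_h-\lambda_l}\Big).$$

Apply Dynkin's formula to $v(t)^{\top}H(X_t)v(t)$, use (14), and let $t\to\infty$. This gives

$$v(0)^{\top}H(x)v(0)=\mathbb E\int_0^\infty\chi(X_t)\,m(X_t)\,\big(v_h(t)+v_l(t)\big)^2dt\ \ge0 .\qquad∎$$

## Appendix C. Proof of Theorem 1

**Part (i).** Let $U$ be the relative value function of $T_N$, and let $\psi=\mu_h\Delta_hU-\mu_l\Delta_lU$. By Lemma 3, the $n$th ratio in (7) equals $\rho\,\Delta_hU(ne_l)/\Delta_lU(ne_l)$. Lemma 4 therefore gives $\kappa_N<\rho$. Also $\kappa_N>1$, because $R_0(\rho)<R_0(1)<1$. The condition $r_h\le f_N(r_l)$ says exactly that $\psi(ne_l)\le0$ for all $n<N$.

Let $a_n$ serve fast only in state $ne_l$. This state is recurrent under $a_n$, and averaging the equation for $U$ gives

$$S(a_n)-S(T_N)=p^{a_n}(ne_l)\,\psi(ne_l).\tag{15}$$

The condition is therefore necessary.

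For sufficiency, apply Lemma 4 to the vector $(\mu_h,-\mu_l)$. This gives $\mu_h\Delta_h\psi\le\mu_l\Delta_l\psi$. With $\beta=\mu_l/\mu_h\in(0,1)$, it reads

$$\psi(x+e_h)\le(1-\beta)\psi(x)+\beta\psi(x+e_l)\qquad(|x|\le N-2).\tag{16}$$

If $\psi\le0$ for $x_h=0$, induction on $x_h$ gives $\psi\le0$ everywhere. The verification principle then shows that $T_N$ is optimal.

Now suppose that $n^*$ is unique. At $r_h=f_N(r_l)$ we have $\psi(n^*e_l)=0$, and (16) gives $\psi<0$ in every other state. Define $\psi^*$ in the same way as $\psi$, using the relative value function of $a_{n^*}$. It is continuous in $r_h$ and equals $\psi$ at $r_h=f_N(r_l)$. For slightly larger $r_h$, it therefore remains negative outside $n^*e_l$. Averaging under $T_N$ gives

$$p^{T_N}(n^*e_l)\,\psi^*(n^*e_l)=S(a_{n^*})-S(T_N),$$

which is positive by (15). By the verification principle, $a_{n^*}$ is optimal.

**Part (ii).** Fix $\lambda_h,\lambda_l$ and $r_h=r$. Since $\Delta_lV>0$, decreasing $\mu_l$ cannot increase the right side of (2). So $S^*$ is nondecreasing in $r_l$. It is also continuous, being a maximum over finitely many pure strategies, while $S(T_0)$ does not depend on $r_l$. It remains to show that $T_0$ is optimal up to the lower bound in (8), and not optimal above the upper bound.

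Let $U$ now be the relative value function of $T_0$. As in (15), optimality of $T_0$ requires that serving slowly in state $(N-1)e_h$ be unprofitable. By Lemma 3, this means

$$r_l\big(1-R_{N-1}(1/\rho)\big)\le r(1-\sigma).$$

Since $R_{N-1}(1/\rho)<R_{N-1}(1)=\sigma<1$, the last two inequalities of (8) follow.

For the lower bound, let $U_n=U(ne_h)$ and

$$W(x)=U_{|x|}+x_l(1/\lambda_l-1/\lambda_h).$$

By Lemma 3, $U_{n+1}-U_n=(1-R_n(1))/\lambda_h$, where $0<R_n(1)\le\sigma$. For $|x|=n\ge1$,

$$LW(x)=LU(ne_h)+x_l(\lambda_h-\lambda_l)\big(U_n-U_{n-1}-1/\lambda_h\big)\le LU(ne_h).$$

For $|x|=n<N$,

$$\mu_h\Delta_hW(x)=r\big(1-R_n(1)\big),\qquad \mu_l\Delta_lW(x)=r_l\big(1-R_n(1)/\rho\big).$$

The function $(1-t)/(1-t/\rho)$ decreases on $[0,1]$. So if $r_l\le r(1-\sigma)/(1-\sigma/\rho)$, the fast term is always at least the slow term. The right side of (2), evaluated for $W$, is then at most $S(T_0)$, and $T_0$ is optimal.

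**Part (iii).** For $i=1$, Lemma 1 gives $u_h\le r_h(1-S^*/N)$ and $u_l\ge r_l(1-S^*/N)$. This proves the first assertion.

Let $r_h\ge r_l$. If $\varphi(0)\le0$, Lemma 2 shows inductively that $\varphi(ne_l)$ is decreasing and nonpositive. By (3), $T_N$ would be optimal, contradicting (i).

Suppose that $\varphi\ge0$ whenever $i=j$, and let $x$ minimize $\varphi$ over $\{i>j\}$. If $\varphi(x)\le0$, Lemma 2 gives $\varphi(x+e_l)<\varphi(x)\le0$. This contradicts either the choice of $x$ or the assumption at $i=j$.

**Part (iv).** Let $N=2$. If $r_h\le r_l$, then (iii) shows that $T_1$ or $T_2$ is optimal. Let $r_h\ge r_l$, so that $\varphi(0)>0$. In the three states with $|x|=2$, equation (5) gives

$$2\lambda_hd_h(e_h)=2\lambda_ld_l(e_l)=\lambda_hd_h(e_l)+\lambda_ld_l(e_h)=S^* .$$

By Lemma 1, it follows that

$$\varphi(e_h)-\varphi(e_l)=(r_h-r_l)\big(S^*/2-\lambda_ld_l(e_h)\big)\ge0 .$$

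Thus $T_0$ is optimal if $\varphi(e_h)\ge0$, and $T_1$ is optimal otherwise.

Now let $N\ge3$, $\lambda_l=1$ and $r_h=r_l=r\to0$. Parts (i) and (ii) exclude $T_N$ and $T_0$. Under any pure strategy, flow balance between consecutive values of $|x|$ gives $\mathbb P(|x|=n)=O(r^n)$. For $|x|=n\ge1$, the balance equation therefore equates $\Lambda(x)p(x)$ with the inflow from service completions, up to $O(r^{n+1})$. By induction, only the state reached from $0$ by $n$ consecutive completions contributes at order $r^n$. With $m=N-2$, this gives

$$\mathbb P_{T_1}(i=0)\sim\frac{r^N}{m!\,(m+1)\big((m+1)\rho+1\big)},\qquad 
\mathbb P_{T_2}(i=0)\sim\frac{r^N}{m!\,(m\rho+1)(m\rho+2)} .$$

For $m\ge1$,

$$(m\rho+1)(m\rho+2)-(m+1)\big((m+1)\rho+1\big)=(\rho-1)(m^2\rho+m-1)>0 .$$

By (1), $S(T_2)>S(T_1)$ for small $r$. ∎

## Appendix D. Proof of Theorem 2

**The curve $f_N$.** Let $\theta\ge1$ and $\gamma_m=\theta(\theta+1)\cdots(\theta+m-1)/m!$. This sequence is nondecreasing and asymptotic to $m^{\theta-1}/\Gamma(\theta)$. By dominated convergence,

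$$P_n(\theta)=\frac{n!}{r^n}\sum_{t=0}^n\frac{r^t}{t!}\gamma_{n-t}\sim\frac{e^r\,n!\,n^{\theta-1}}{r^n\,\Gamma(\theta)} .$$

Also, $N^{N-n}e^{-N}\le N!/n!\le N^{N-n}$. Hence, uniformly in $0\le n<N$,

$$\frac{R_n(\rho)}{R_n(1)}=\rho\Big(\frac nN\Big)^{\rho-1}+o(1),\qquad \log R_n(1)=-(N-n)\log N+O(N).$$

Recall that $R_n(1)\le r/N$, and write

$$\kappa_N-1=\max_n\frac{R_n(1)}{1-R_n(1)}\Big(1-\frac{R_n(\rho)}{R_n(1)}\Big).$$

Fix a small $\delta>0$ and take $N$ large. The terms with $n\ge(\alpha+\delta)N$ are negative. The term with $n=\lfloor(\alpha-\delta)N\rfloor$ equals $\exp\{-(1-\alpha+\delta)N\log N+O(N)\}$. Every term is at most $\exp\{-(N-n)\log N+O(N)\}$. So the maximizers lie between $(\alpha-2\delta)N$ and $(\alpha+\delta)N$. Letting $\delta\to0$ proves the assertions about $n^*$ and $f_N$.

**An expansion of $\varphi$.** Take $\lambda_l=1$, so that $\mu_h=\rho r$ and $\mu_l=r-\varepsilon$. Let $c=r-M\ge0$. Then $c=r$ for $i=0$, and otherwise

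$$c=\min\{\rho r\,d_h,\ \varepsilon+(r-\varepsilon)d_l\}.\tag{17}$$

Below, $i$ is fixed. All error terms are uniform in $\varepsilon$ and in the states with $i$ inactive customers.

By (5), (9), $w\ge0$ and $S^*\le r$, we have $\Lambda(x+e_h)d_h(x)\le c(x+e_h)$. Downward induction using (17) gives

$$c(x)\le C_n:=r(\rho r)^{N-n}\,n!/N!\qquad(|x|=n).$$

Let $\bar d_n=\max_{|x|=n}d_l(x)$ and $\bar d_{-1}=0$. Equation (4) reads

$$(\lambda_k+\Lambda(x))d_k(x)=c(x+e_k)-c(x)+\sum_{k'}\lambda_{k'}x_{k'}\,d_k(x-e_{k'}).\tag{18}$$

It implies $\bar d_n\le\bar d_{n-1}+C_{n+1}/(n+1)=\bar d_{n-1}+C_n/(\rho r)$. Since $t!/n!\le1/(n-t)!$, summation gives $\bar d_n\le e^{\rho r}C_n/(\rho r)$. Thus $c$, $d_h$ and $d_l$ are all $O(N^{-i})$. Substituting this back in (18), we obtain for $i\ge1$

$$d_k(x)=\frac{c(x+e_k)}{\Lambda(x)}+O(N^{-i-1}).\tag{19}$$

Induction on $i$, using (17) and (19), now yields

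$$d_k=(r/\Lambda)^i+O(\varepsilon/N+N^{-i-1}),\qquad c=r(r/\Lambda)^i+O(\varepsilon+N^{-i-1}).$$

Since $\varphi=\varepsilon-\mu_hd_h+\mu_ld_l$, we conclude that

$$\varphi(x)=\varepsilon-(\rho-1)\,r\big(r/\Lambda(x)\big)^i+O(\varepsilon/N+N^{-i-1}).\tag{20}$$

We have $N-i\le\Lambda\le\rho N$. For large $N$, (20) therefore has two consequences.

- **(A)** If $\varepsilon\le(1-\eta)\varepsilon_j^-$, then $\varphi<0$ for $1\le i\le j$.
- **(B)** If $\varepsilon\ge(1+\eta)\varepsilon_j^+$, then $\varphi>0$ for $i=j$. By Theorem 1(iii), the same holds for all $i\ge j$.

**Parts (b) and (c).** Every strategy has a recurrent state at each value of $i$. So (b) and (c) follow from (A), (B) and (3), with $T_N$ excluded by Theorem 1(i).

Part (b) with $j=1$ gives $r-g_N(r)\ge(1-o(1))\varepsilon_1^-$. The lower bound in (8), with $\sigma\le r/N$, gives $r-g_N(r)\le(1+o(1))\varepsilon_1^-$.

**Part (d).** For large $N$, (A) applies with $j-1$ and (B) applies with $j+1$. The only candidates among threshold strategies are therefore $T_{j-1}$ and $T_j$. By (20),

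$$\varphi((N-j)e_h)>0>\varphi((N-j)e_l).$$

Strategy $T_j$ reaches $(N-j)e_h$ from $0$ and serves slowly there, so it is not optimal. Strategy $T_{j-1}$ serves slowly when $i=1$, since $j\ge2$. It can therefore replace fast customers one at a time until it reaches $Ne_l$, and then move to $(N-j)e_l$. It serves fast there, so it is not optimal either.

**Part (a).** By (B), $\varphi>0$ for $i\ge2$. By Corollary 1, we may assume $\varepsilon<r^2/N$.

For $i=1$, (19) gives $d_k=r/\Lambda+O(N^{-2})$. Hence (17) gives $c(z+e_l)-c(z+e_h)=O(N^{-2})$ for $|z|=N-2$. Applying (19) at $z$ yields $w(z)=O(N^{-3})$. For $|y|=N-1$, equations (5) and (9) then give $d_k(y)=S^*/(\Lambda(y)+\lambda_k)+O(N^{-3})$. Therefore

$$\varphi(y)=\varepsilon-S^*\Big(\frac{\rho r}{\Lambda(y)+\rho}-\frac{r-\varepsilon}{\Lambda(y)+1}\Big)+O(N^{-3}).$$

Replacing a slow active customer by a fast one increases $\Lambda$ by $\rho-1$. It therefore increases $\varphi$ by $S^*(\rho-1)^2r/\Lambda^2+O(N^{-3})$. This is positive for large $N$, since $S^*\ge s(r)\to r$.

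So among the states with $i=1$, $\varphi$ is largest at $(N-1)e_h$. If it is nonnegative there, $T_0$ is optimal by (3). Otherwise $T_1$ is optimal. ∎

## Appendix E. Proof of Theorem 3

**Part (i).** Take $\lambda_l=1$, $\lambda_h=\rho$, $\mu_l=N$ and $\mu_h=\rho N$. Let $I$ be the stationary number of inactive customers, and put $p_i=\mathbb P(I=i)$ and $K=\mathbb EI$. Identity (1) remains valid under deliberate idling, and gives

$$K=N\,\mathbb P(\text{the server is idle}).\tag{21}$$

*The three strategies.* Under $T_0$ and $T_N$, we have $K=NB_N$. Under $T_1$, flow balance gives $p_1\le\rho p_0$, and $p_i\le p_{i-1}(N-i+1)/N$ for $i\ge2$. Summing,

$$1\le\rho p_0\sum_{i=0}^N\frac{N!}{(N-i)!\,N^i}=\frac{\rho p_0}{B_N}.$$

Hence $K\ge NB_N/\rho$.

*Upper bound on $N-S^*$.* Fix $\rho'\in(1,\rho)$, and choose $\delta\in(0,1)$ with $\rho-(\rho-1)\delta>\rho'$. Let $m=\lfloor\delta N\rfloor$ and $j=\lceil\log N/\log\rho'\rceil$. Use the following strategy:

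- serve fast if $I>j$;
- serve slowly if $1\le I\le j$ and $x_l<m$;
- idle otherwise.

In steady state $x_l\le m$. As noted after Lemma 1, idling cannot beat $S^*$, so $N-S^*\le K$.

For $I\le j$ and large $N$, we have $\Lambda=\rho(N-I)-(\rho-1)x_l\ge\rho'N$. Flow balance gives $\rho'p_{i-1}\le p_i$ for $1\le i\le j$. Thus $p_0\le1/N$.

Let $Y=I+(\rho-1)(m-x_l)$. Its jumps have size at most $\rho$ and total rate at most $2\rho N$. Its drift is $\rho(N\mathbf 1_{\rm idle}-I)$. Since $Y^2$ has zero mean drift,

$$\mathbb E[YI]=N\,\mathbb E[Y\mathbf 1_{\rm idle}]+O(N).$$

The event $I=0$ contributes $O(N)$ to the right side, because $Y\le\rho N$ and $p_0\le1/N$. In every other idle state, $Y=I\le j$. By (21),

$$\mathbb E[I^2]+(\rho-1)\,\mathbb E[(m-x_l)I]\le jK+O(N).$$

Using $\mathbb E[I^2]\ge K^2$ and $jK-K^2\le j^2/4$, we obtain $\mathbb E[(m-x_l)I]=O(N)$.

Next let $J=(I-j)^+$. When $I>j$, the drift of $I$ is $\Lambda-\rho N\le-(\rho-1)x_l$. In every state, the drift of $J^2$ is therefore at most $-2(\rho-1)x_lJ+2\rho N$. It follows that $\mathbb E[x_lJ]=O(N)$. Adding the two estimates gives

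$$m\,\mathbb EJ\le\mathbb E[x_lJ]+\mathbb E[(m-x_l)I]=O(N).$$

Hence $K\le j+O(1)$. Letting $\rho'\uparrow\rho$ shows that $N-S^*\le(1+o(1))\log_\rho N$.

*Lower bound on $N-S^*$.* Take an optimal strategy, which idles only when $I=0$. Its service rate is at least $N$, and $\Lambda\le\rho N$. Flow balance and (21) give $p_i\le\rho^iK/N$, and we have just shown that $K=O(\log N)$. For each $\delta\in(0,1)$,

$$\mathbb P\big(I\le(1-\delta)\log_\rho N\big)=O(KN^{-\delta})\to0 .$$

Thus $K\ge(1-o(1))\log_\rho N$.

**Part (ii).** Let $r=\max(r_h,r_l)$, so that $S^*\le\min(r,N)$. By (6), $s(r)/r$ decreases in $r$. The truncated Poisson mean $s(r)$ increases in $r$. Therefore

$$\frac{s(r)}{S^*}\ge\frac{s(r)}{\min(r,N)}\ge\frac{s(N)}N=1-B_N ,$$

and in particular $\ell_N\le B_N$. For each fixed $\rho>1$, part (i) gives $\ell_N\ge B_N/\rho-O(N^{-1}\log N)$. Hence $\liminf_N\ell_N/B_N\ge1/\rho$, and letting $\rho\downarrow1$ completes the proof. ∎

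## References

Atar, R., A. Mandelbaum, G. Shaikhet. 2006. Queueing systems with many servers: Null controllability in heavy traffic. *Annals of Applied Probability* 16(4), 1764–1804.

Bell, S. L., R. J. Williams. 2001. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy. *Annals of Applied Probability* 11(3), 608–649.

Chan, C. W., G. Yom-Tov, G. Escobar. 2014. When to use speedup: An examination of service systems with returns. *Operations Research* 62(2), 462–482.

Crabill, T. B. 1974. Optimal control of a maintenance system with variable service rates. *Operations Research* 22(4), 736–745.

de Véricourt, F., Y.-P. Zhou. 2005. Managing response time in a call-routing problem with service failure. *Operations Research* 53(6), 968–981.

Hassin, R., J. Wang. 2025. Optimal and self selection of service type in a queueing system where long service postpones the need for the next service. *Production and Operations Management*, doi:10.1177/10591478251367135. arXiv:2208.09348.

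Iravani, S. M. R., B. Kolfal. 2005. When does the $c\mu$ rule apply to finite-population queueing systems? *Operations Research Letters* 33(3), 301–304.

Koole, G., M. Vrijenhoek. 1996. Scheduling a repairman in a finite source system. *Mathematical Methods of Operations Research* 44, 333–344.

Ott, T. J., K. R. Krishnan. 1992. Separable routing: A scheme for state-dependent routing of circuit switched telephone traffic. *Annals of Operations Research* 35, 43–68.

Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York.
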